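\documentclass[letterpaper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[comma,authoryear,round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[title]{appendix}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Pair-efficiency and Pareto-efficiency: One Proof for Single-peaked and Single-dipped Profiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose $n$ houses are allocated among $n$ agents with strict preferences. \citet{mandal2025} shows that pair-efficiency and Pareto-efficiency coincide if the preferences are all single-peaked, or all single-dipped, with respect to a common ordering of the houses. His proof treats the two domains separately.

We prove both statements with one short argument. Given a Pareto improvement, keep only the traded houses that some trader ranks first among the traded houses. On either domain, the holder of each remaining house envies a neighbor. There are more holders than pairs of neighbors, so two neighbors envy each other. The argument also applies to single-crossing profiles.
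\end{abstract}

\section{Introduction}

In the \textit{object reallocation problem} of \citet{shapley1974cores}, every agent holds one house and ranks all houses strictly, and houses change hands without money. An allocation is \textit{Pareto-efficient} if no group of agents can all gain by trading among themselves. It is \textit{pair-efficient} if no two agents can.

The second requirement is weaker in general, since every profitable trade may need three or more participants. \citet[Theorem 1]{mandal2025} proves that the two requirements agree when the houses lie on a line and the preferences are either all \textit{single-peaked} or all \textit{single-dipped}.

\subsection{Our paper}

Do the two domains need two proofs? We show that they do not. The idea is to look for the profitable exchange only among the traded houses that are some trader's favorite. On this smaller set, preferences are single-peaked in both cases: at a single-dipped profile the set has at most two houses, and every ranking of two houses is single-peaked. One application of the pigeonhole principle then gives the whole theorem (Theorem \ref{thm}).

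The proof starts from the definitions. It needs no decomposition into cycles, no induction or minimal counterexample, and no separate treatment of agents who move left and agents who move right. A few more lines give the same equivalence at \textit{single-crossing} profiles (Proposition \ref{prop}).

\subsection{Related literature}

\citet{ekici2024} uses pair-efficiency to characterize the top trading cycles rule. Under the name of stability with respect to swap deals, the property was studied earlier by \citet{damamme2015}, to whom the single-peaked half of the equivalence is due. That result is revisited in \citet[Proposition 8]{beynier2018} and \citet[Theorem 1 and Corollary 1]{beynier2021}. These proofs reduce a Pareto improvement to an improving cycle and argue by induction on its length. From the absence of shorter cycles, they obtain three houses each of which is ranked last among the three by some agent, which single-peakedness forbids.

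\citet{mandal2025} proves both halves through five claims. For single-peaked profiles, he colors the traders by their direction of travel and finds consecutive traders who move toward each other. He then checks, by cases on the position of each one's peak, that both gain from an exchange. For single-dipped profiles, a different argument shows that the two outermost traders gain.

Mandal's proof is the closest to ours, and we keep his idea of seeking an exchange between neighbors. Our count takes the place of his coloring, and at single-dipped profiles we arrive at the same pair as he does. What we add is the passage to the set of favorites, which makes the second argument unnecessary.

The other ingredients also have precedents. Asking each agent on which side her favorite remaining house lies is the basis of the \textit{Crawler} of \citet{bade2019} and of the efficiency test of \citet{beynier2020}. Sets of houses in which no holder has her favorite appear as \textit{frustrating sub-allocations} in \citet{beynier2018}. It is standard that a single-dipped agent's favorite house in any set is an outermost one; see \citet{tamura2023} and \citet{ekiciyenmez2026}. In voting theory, \citet{barbera2011} unify several domains by imposing order conditions on top-ranked alternatives. Finally, \citet{elkind2014} show that a single-crossing profile is single-peaked if every alternative is somebody's favorite. Proposition \ref{prop} combines their observation, which we reprove, with our argument.

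\subsection{Organization of the paper}

Section \ref{sec:prelim} fixes the definitions. Section \ref{sec:results} states the results and illustrates the argument, and Section \ref{sec:conclusion} offers a closing comment. Complete proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Model}

There are $n$ \textit{agents}, forming the set $A$, and $n$ \textit{houses}, forming the set $H$. Agent $a$ has a \textbf{\textit{preference}} $P_a$, which is a strict linear order on $H$. We write $x \mathrel{P_a} y$ if she prefers $x$ to $y$. Her \textit{favorite} in a non-empty set of houses is the one she ranks highest in that set. The list $P_A=(P_a)_{a\in A}$ is a \textbf{\textit{preference profile}}. An \textbf{\textit{allocation}} is a bijection $\mu: A\to H$.

\subsection{Restrictions on domains}

Fix a linear ordering $\prec$ of $H$, with weak part $\preceq$. A preference $P$ with top-ranked house $p$ is \textbf{\textit{single-peaked}} if $x \mathrel{P} y$ whenever $p\preceq x\prec y$ or $y\prec x\preceq p$. A preference is \textbf{\textit{single-dipped}} if its reverse is single-peaked, that is, if houses improve as one moves away from the bottom-ranked house on either side. We use these definitions through the following familiar consequence.

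\begin{observation}\label{obs}
Let $x\prec y\prec z$. A single-peaked preference ranks $y$ above at least one of $x$ and $z$. A single-dipped preference ranks $y$ below at least one of them.
\end{observation}

Indeed, a single-peaked $P$ has $y \mathrel{P} z$ if $p\preceq y$, and $y \mathrel{P} x$ otherwise. Reversing $P$ gives the second statement.

\subsection{Efficiency axioms}

Fix a profile $P_A$. An allocation $\nu$ \textit{Pareto-dominates} $\mu$ if $\nu\neq\mu$ and $\nu(a)\mathrel{P_a}\mu(a)$ for every $a$ with $\nu(a)\neq\mu(a)$. An allocation is \textbf{\textit{Pareto-efficient}} if no allocation Pareto-dominates it.

Agent $a$ \textit{envies} agent $b$ under $\mu$ if $\mu(b)\mathrel{P_a}\mu(a)$. An allocation is \textbf{\textit{pair-efficient}} if no two agents envy each other under it.

\section{Results}\label{sec:results}

\subsection{The equivalence result}

\begin{theorem}[\citealp{mandal2025}]\label{thm}
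Suppose that, with respect to $\prec$, either
\begin{enumerate}[(i)]
\item every preference in $P_A$ is single-peaked, or
\item every preference in $P_A$ is single-dipped.
\end{enumerate}
Then the Pareto-efficient allocations at $P_A$ are exactly the pair-efficient ones.
\end{theorem}

Appendix \ref{app:thm} gives the proof. In outline, we take the set $S$ of houses traded in a Pareto improvement and the set $T$ of the traders' favorites in $S$. Each holder of a house in $T$ points one step along $T$ toward her favorite, and two of these arrows must meet. The next example shows the construction.

\begin{example}
Let $h_1\prec h_2\prec h_3\prec h_4$, and let $\mu$ give $h_i$ to agent $a_i$. Listing houses from best to worst, take the single-peaked preferences
\[
P_{a_1}=h_2h_3h_4h_1,\qquad P_{a_2}=P_{a_3}=h_4h_3h_2h_1,\qquad P_{a_4}=h_1h_2h_3h_4.
\]
Everyone gains if $a_1,a_2,a_3,a_4$ receive $h_2,h_3,h_4,h_1$, respectively. For this trade, $S=H$ and $T=\{h_1,h_2,h_4\}$. The arrows are $h_1\rightarrow h_2\rightleftarrows h_4$, and indeed $a_2$ and $a_4$ envy each other.
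\hfill$\Diamond$
\end{example}

\subsection{An extension}

A profile is \textbf{\textit{single-crossing}} if the agents can be linearly ordered so that, for all distinct houses $x$ and $y$, those who prefer $x$ to $y$ form an initial or a final segment (possibly empty). No ordering of the houses is assumed here.

\begin{proposition}\label{prop}
If $P_A$ is single-crossing, then the Pareto-efficient allocations at $P_A$ are exactly the pair-efficient ones.
\end{proposition}

Appendix \ref{app:prop} gives the proof. Theorem \ref{thm} does not depend on it.

\section{Concluding remarks}\label{sec:conclusion}

On all three domains, the equivalence holds for the same reason: preferences are single-peaked on the set of favorites, which is property \eqref{key} below. This also explains why single-peaked and single-dipped agents cannot in general be mixed \citep[Example 1]{mandal2025}. A single-peaked agent can bring a middle house into the set of favorites, and a single-dipped agent can rank that house last.

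\begin{appendices}
\numberwithin{equation}{section}

\section{Proof of Theorem \ref{thm}}\label{app:thm}

An exchange between two agents who envy each other is a Pareto improvement, so Pareto-efficiency implies pair-efficiency. For the converse, let $\nu$ Pareto-dominate $\mu$. We find two agents who envy each other under $\mu$.

Name each agent after her house under $\mu$. Then $\nu$ permutes the non-empty set $S:=\{x\in H\mid \nu(x)\neq x\}$. For $x\in S$, let $f(x)$ be her favorite in $S$. Since she prefers $\nu(x)\in S$ to $x$, we have $f(x)\neq x$. The set of favorites $T:=f(S)\subseteq S$ has the following property:
\begin{equation}\label{key}
\text{no agent ranks the middle one of three houses of $T$ below both others.}
\end{equation}
Under (i), this is Observation \ref{obs}. Under (ii), it is vacuous, because by Observation \ref{obs} only the two outermost houses of $S$ can be favorites.

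Let each $x\in T$ point to her neighbor $y$ in $T$ on the side of $f(x)$. This neighbor exists because $f(x)\in T\setminus\{x\}$. Then $x$ envies $y$: either $y=f(x)$, or $y$ lies between $x$ and $f(x)$, in which case she ranks $y$ below $f(x)$ and hence, by \eqref{key}, above $x$.

There are $|T|$ arrows but only $|T|-1$ pairs of neighbors, so some pair carries two arrows. These two agents point to each other, and therefore envy each other. \qed

\section{Proof of Proposition \ref{prop}}\label{app:prop}

Define $S$, $f$, and $T$ as in Appendix \ref{app:thm}. That proof uses the restriction on preferences only to obtain \eqref{key}, so it suffices to find some linear ordering of $T$ for which \eqref{key} holds.

For each $x\in T$, choose an agent $c(x)$ whose favorite in $S$ is $x$. These agents are distinct, so the single-crossing order of the agents induces an ordering of $T$. Let $x,y,z\in T$ appear in this order. The agents who prefer $x$ to $y$ include $c(x)$ but not $c(y)$, so they form an initial segment that ends before $c(y)$. The agents who prefer $z$ to $y$ include $c(z)$ but not $c(y)$, so they form a final segment that begins after $c(y)$. No agent belongs to both segments, which is \eqref{key}. \qed

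\end{appendices}

\begin{thebibliography}{99}

\bibitem[Bade(2019)]{bade2019}
S.~Bade. Matching with single-peaked preferences. \textit{Journal of Economic Theory}, 180:81--99, 2019.

\bibitem[Barber\`a and Moreno(2011)]{barbera2011}
S.~Barber\`a and B.~Moreno. Top monotonicity: A common root for single peakedness, single crossing and the median voter result. \textit{Games and Economic Behavior}, 73(2):345--359, 2011.

\bibitem[Beynier et~al.(2018)]{beynier2018}
A.~Beynier, S.~Bouveret, M.~Lema\^itre, N.~Maudet, and S.~Rey. Efficiency, sequenceability and deal-optimality in fair division of indivisible goods. arXiv:1807.11919, 2018.

\bibitem[Beynier et~al.(2020)]{beynier2020}
A.~Beynier, N.~Maudet, S.~Rey, and P.~Shams. An optimal procedure to check Pareto-optimality in house markets with single-peaked preferences. arXiv:2002.11660, 2020.

\bibitem[Beynier et~al.(2021)]{beynier2021}
A.~Beynier, N.~Maudet, S.~Rey, and P.~Shams. Swap dynamics in single-peaked housing markets. \textit{Autonomous Agents and Multi-Agent Systems}, 35(2), article 20, 2021. Results are numbered as in arXiv:1906.10250.

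\bibitem[Damamme et~al.(2015)]{damamme2015}
A.~Damamme, A.~Beynier, Y.~Chevaleyre, and N.~Maudet. The power of swap deals in distributed resource allocation. In \textit{Proceedings of AAMAS}, pages 625--633, 2015.

\bibitem[Ekici(2024)]{ekici2024}
\"O.~Ekici. Pair-efficient reallocation of indivisible objects. \textit{Theoretical Economics}, 19(2):551--564, 2024.

\bibitem[Ekici and Yenmez(2026)]{ekiciyenmez2026}
\"O.~Ekici and M.~B.~Yenmez. Pair rationality and top trading cycles on single-peaked and single-dipped domains. arXiv:2609.39163, 2026.

\bibitem[Elkind et~al.(2014)]{elkind2014}
E.~Elkind, P.~Faliszewski, and P.~Skowron. A characterization of the single-peaked single-crossing domain. In \textit{Proceedings of AAAI}, pages 654--660, 2014.

\bibitem[Mandal(2025)]{mandal2025}
P.~Mandal. Efficient reallocation of indivisible resources: Pair-efficiency versus Pareto-efficiency. arXiv preprint, June 2025.

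\bibitem[Shapley and Scarf(1974)]{shapley1974cores}
L.~Shapley and H.~Scarf. On cores and indivisibility. \textit{Journal of Mathematical Economics}, 1(1):23--37, 1974.

\bibitem[Tamura(2023)]{tamura2023}
Y.~Tamura. Object reallocation problems with single-dipped preferences. \textit{Games and Economic Behavior}, 140:181--196, 2023.

\end{thebibliography}

\end{document}
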